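# ON AVERAGING TRANSFORMATION RETRANSFORMATION ESTIMATES OVER DATA-DRIVEN COORDINATE SYSTEMS

Claude

*Autonomous unpublished manuscript*

Running Head: **Averaged TR Estimates**

## Abstract

A transformation retransformation (TR) estimate is computed in a coordinate system formed by $d+1$ of the observations, and this system is usually selected with the help of a scatter estimate. We ask what happens when the estimates from all the systems are averaged with equal weights. We consider smooth elliptically symmetric densities that are positive at the center and satisfy a moment condition, of order above 1 for the $l_p$-norms with $1\le p\le2$ and above $d-1$ for an arbitrary norm. Whatever the norm, the averaged TR median is asymptotically equivalent to the spatial median computed with the true scatter matrix. For $p\ne2$ it is strictly more efficient than the TR $l_p$-median in any fixed system. Any growing number of randomly drawn systems gives the same limit. Under a second moment condition and finite Fisher information, averaged coordinatewise L-estimates come arbitrarily close to the Cramér–Rao bound. They attain it for multivariate $t$ distributions with more than two degrees of freedom.

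**Keywords and Phrases:** affine equivariance, asymptotic efficiency, Bahadur representation, L-estimates, random simplices, spatial median, transformation-retransformation.

## 1 Introduction

Neither the coordinatewise median nor the spatial median is affine equivariant. Chakraborty and Chaudhuri (1996, 1998) and Chakraborty, Chaudhuri and Oja (1998) repaired this by computing these medians in the coordinate system determined by a subset $\alpha$ of $d+1$ observations. Chakraborty (2001) extended the construction to $l_p$-quantiles and their L-estimates. In all of this work one subset is selected, using an estimated scatter matrix to make its axes nearly orthonormal. Later authors have mostly standardized the data by a scatter estimate directly (see Hettmansperger and Randles 2002, Möttönen, Nordhausen and Oja 2010, Serfling 2010). Under elliptic symmetry the best choice for the spatial median is the true scatter matrix (Chakraborty, Chaudhuri and Oja 1998, Magyar and Tyler 2011). For the coordinatewise median, even the best axes give an efficiency of only $2/\pi$ at the normal distribution.

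An estimate that depends on an arbitrary subset of the sample can also be averaged over all such subsets, as in the Rao–Blackwell theorem. We have not found this possibility examined for TR estimates. It looks unpromising, since a random simplex is often badly shaped. We show that, under elliptic symmetry and some regularity conditions, the average is nevertheless at least as efficient as the best single system, and its limit law does not depend on the norm. Moreover, averaged coordinatewise L-estimates can use the full multivariate Fisher information, although each of them looks only at marginal distributions. This gives an affine equivariant multivariate counterpart of the efficient L-estimates of Chernoff, Gastwirth and Johns (1967).

The closest earlier idea is the projection median of Durocher and Kirkpatrick (2009) and Basu, Bhattacharya and Talukdar (2012), which is the coordinatewise median averaged over all rotations. Ramsay, Durocher and Leblanc (2021) proved its asymptotic normality. It depends on a given Euclidean structure and is not affine equivariant. Data-driven systems supply the right rotations automatically, but they also include nearly flat simplices. The natural error bound for a single system is at least proportional to its condition number, which has infinite expectation. Our main technical step is to show that flat systems do better than this bound, by enough to make the errors integrable.

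In Section 2 we define the averaged estimates. In Section 3 we give a Bahadur type representation and compare averaging with selection. In Section 4 we discuss efficiency and L-estimates. The proofs are collected in the Appendix.

## 2 TR Medians And Their Average

Throughout, $d\ge2$ and $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and the associated operator norm. Let $X_1,\dots,X_n$ be i.i.d. with a density, where $n>d+1$. Let $\mathcal A_n$ be the set of ordered tuples $\alpha=(i_0,\dots,i_d)$ of distinct indices, and let $\mathbf X(\alpha)$ have columns $X_{i_1}-X_{i_0},\dots,X_{i_d}-X_{i_0}$. The TR median is

$$\hat\theta_n^{(\alpha)}=\arg\min_{t\in\mathbb R^d}\sum_{i\notin\alpha}\|\{\mathbf X(\alpha)\}^{-1}(X_i-t)\|.\tag{2.1}$$

If there are several minimizers, we take the centroid of the compact convex set that they form. For the $l_p$-norm, (2.1) is the TR $l_p$-quantile of Chakraborty (2001) with index $u=0$. Define

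$$\bar\theta_n=\frac1{\#\mathcal A_n}\sum_{\alpha\in\mathcal A_n}\hat\theta_n^{(\alpha)},\qquad \bar\theta_{n,m}=\frac1m\sum_{j=1}^m\hat\theta_n^{(\alpha_j)},\tag{2.2}$$

where $\alpha_1,\dots,\alpha_m$ are drawn uniformly from $\mathcal A_n$, independently of each other and of the data.

Both averages are affine equivariant, because each term is. Also, $\bar\theta_n$ is the conditional expectation of $\hat\theta_n^{(\alpha)}$, for a fixed $\alpha$, given the unordered sample. Its risk under a convex loss is therefore no larger than that of an unselected system. This says nothing about a well selected system, which is the comparison of interest.

## 3 Large Sample Properties: Main Results

We will use the following conditions.

**(C)** The density of $X_i$ is $f(x-\theta)$, where $f$ is even and bounded, is continuous and positive at the origin, and has integrable weak derivatives of orders one and two.

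**(M$_\tau$)** $\int|x|^\tau\{f(x)+|\nabla f(x)|\}\,dx<\infty$.

**(E)** $X_i=\theta+\Sigma^{1/2}Z_i$, where $\Sigma$ is positive definite and the $Z_i$ are copies of a spherically symmetric vector $Z$.

Normal distributions satisfy all three conditions. So does the multivariate $t$ distribution with $\nu$ degrees of freedom when $\tau<\nu$. We put $\tau_0=1$ if $\|\cdot\|$ is an $l_p$-norm with $1\le p\le2$, and $\tau_0=d-1$ otherwise.

### 3.1 Asymptotic Behavior of the Averaged Median

Let $\psi(y)$ be the shortest subgradient of $\|\cdot\|$ at $y$. It is bounded, odd and positively homogeneous of degree zero, and it equals the gradient almost everywhere. For a nonsingular matrix $B$ define

$$D(B)=-\int\psi(B^{-1}x)\{\nabla f(x)\}^T dx,\qquad h(B,x)=\{D(B)\}^{-1}\psi(B^{-1}x).$$

Under (C) the matrix $D(B)$ is invertible (Lemma 5.2).

**Theorem 3.1 (Bahadur type representation)** *Assume (C), and (M$_\tau$) for some $\tau>\tau_0$. Then $\bar h(x)=E\,h\{\mathbf X(\alpha),x\}$ is well defined as an element of $L^2(f)$, and*

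$$\bar\theta_n-\theta=n^{-1}\sum_{i=1}^n\bar h(X_i-\theta)+o_P(n^{-1/2}).\tag{3.1}$$

*The same representation holds for $\bar\theta_{n,m}$ whenever $m=m_n\to\infty$, however slowly.*

**Theorem 3.2** *Assume (E) in addition. Then, whatever the norm,*

$$\bar h(x)=\frac{d}{(d-1)E|Z|^{-1}}\;\frac{x}{(x^T\Sigma^{-1}x)^{1/2}}.\tag{3.2}$$

*Consequently $\bar\theta_n$ and $\bar\theta_{n,m_n}$ differ by $o_P(n^{-1/2})$ from the minimizer of $\sum_i|\Sigma^{-1/2}(X_i-t)|$. After centering at $\theta$ and scaling by $\sqrt n$, they are asymptotically normal with mean zero and dispersion matrix*

$$\mathbf V_0=d\,\{(d-1)E|Z|^{-1}\}^{-2}\,\Sigma .$$

### 3.2 Comparison with Selection of α

For a fixed $\alpha$ and given $\mathbf X(\alpha)=B$, the vector $\sqrt n(\hat\theta_n^{(\alpha)}-\theta)$ is asymptotically normal with dispersion matrix $\mathbf V(B)=\int h(B,x)h(B,x)^Tf(x)\,dx$. This follows from Lemma 5.3.

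**Theorem 3.3** *Under (C) and (E), the matrix $\mathbf V(B)-\mathbf V_0$ is non-negative definite for every nonsingular $B$. It vanishes if and only if $\|B^{-1}x\|$ is a constant multiple of $(x^T\Sigma^{-1}x)^{1/2}$. In particular, it never vanishes for an $l_p$-norm with $p\neq2$.*

The terms being averaged can be very poor. Take $d=2$, $p=1$ and $\Sigma=\mathbf I_2$. Let $g$ be the marginal density of $Z$ and $\gamma$ the angle between the columns of $B$. Fact 3.5 of Chakraborty (2001) gives

$$\operatorname{trace}\mathbf V(B)=\frac{1-(1-2\gamma/\pi)\cos\gamma}{2g(0)^2\sin^2\gamma}.$$

This is of order $1/\gamma$ as $\gamma\to0$, so its expectation over a random triangle is infinite.

When a scatter estimate $\hat\Sigma$ is available, the moment condition can be dropped. Let $\hat q(\alpha)$ be the ratio of the arithmetic to the geometric mean of the eigenvalues of $\{\mathbf X(\alpha)\}^T\hat\Sigma^{-1}\mathbf X(\alpha)$. Chakraborty (2001) minimizes this ratio. We use it only to remove the worst systems.

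**Theorem 3.4** *Assume (C) and (E), and suppose that $(\det\hat\Sigma)^{-1/d}\hat\Sigma$ converges in probability to $(\det\Sigma)^{-1/d}\Sigma$. Fix any $L>1$. Then, for every norm, the average of the $\hat\theta_n^{(\alpha)}$, $\alpha\in\mathcal A_n$, with weights proportional to $\{L-\hat q(\alpha)\}_+$ satisfies (3.1) with $\bar h$ given by (3.2).*

We do not claim that the exponents $\tau_0$ are the smallest possible, or that the equally weighted average has a positive breakdown point. Nor do we treat averages of a single non-central quantile.

## 4 Applications

### 4.1 Averaged Coordinatewise Medians

For $p=1$, computing $\bar\theta_{n,m}$ takes $m$ changes of coordinates and $md$ univariate medians. It involves no iteration and no scatter estimate. By Theorem 3.2, when $m\to\infty$ its efficiency relative to the sample mean at any nonsingular normal distribution is

$$\frac2d\left[\frac{\Gamma\{(d+1)/2\}}{\Gamma(d/2)}\right]^2 .$$

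This equals $0.785$, $0.849$ and $0.951$ for $d=2$, $3$ and $10$, and it tends to 1 as $d\to\infty$. With efficiency measured by the $d$-th root of the generalized variance, the best single system gives $2/\pi=0.637$ in every dimension (Chakraborty 2001, Fact 3.5).

### 4.2 Efficient L-Estimates

Call a function $J$ on $[0,1]$ a *weight* if it is Hölder continuous, $J(v)=J(1-v)$ and $\int_0^1J=1$. It may take negative values. Let $\hat G_j$ be the empirical distribution function of the $j$-th coordinates of $\{\mathbf X(\alpha)\}^{-1}X_i$, $i\notin\alpha$, and put

$$\hat\theta_J^{(\alpha)}=\mathbf X(\alpha)\left(\int_0^1J(v)\hat G_j^{-1}(v)\,dv\right)_{1\le j\le d}.$$

This is an L-estimate based on TR $l_1$-quantiles, with a product weight placed on the index vector in the transformed coordinates. It is affine equivariant. Let $\bar\theta_J$ be either of its two averages as in (2.2), with $m_n\to\infty$ in the second case.

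Let $G$ be the distribution function of one coordinate of $Z$, and let $U$ be uniform on the unit sphere. Define

$$\phi(t)=\int_0^tJ\{G(s)\}\,ds,\qquad \mathcal R\phi(z)=d\,E\{U\phi(U^Tz)\}.$$

Here $\phi$ is the influence function of the univariate L-estimate.

**Theorem 4.1** *Under (C), (E) and (M$_2$), for every weight $J$,*

$$\bar\theta_J-\theta=n^{-1}\Sigma^{1/2}\sum_{i=1}^n\mathcal R\phi(Z_i)+o_P(n^{-1/2}).$$

*The asymptotic dispersion matrix is thus $\sigma^2(J)\Sigma$, where $\sigma^2(J)=d^{-1}E|\mathcal R\phi(Z)|^2$.*

The operator $\mathcal R$ is a back-projection, as in tomography, and it can be inverted on smooth radial vector fields. Let $f_0$ be the density of $Z$ and $I=d^{-1}\int|\nabla f_0|^2/f_0$, so that the Cramér–Rao bound is $\Sigma/I$.

**Theorem 4.2** *(a) Under (C), (E), (M$_2$) and $I<\infty$, the infimum of $\sigma^2(J)$ over all weights is $1/I$.*

*(b) For the multivariate $t$ distribution with $\nu>2$ degrees of freedom, the infimum is attained by*

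$$J\{G(t)\}=\frac{\nu+d+2}{d}\int_0^\infty(d-2+2\nu s)\,e^{-\nu s}\,E\cos(t\sqrt{2s}\,\chi_d)\,ds,\tag{4.1}$$

*where $\chi_d$ is the length of a standard normal vector in $\mathbb R^d$.*

For $d=3$ the right side of (4.1) is $(\nu+5)(3\nu^2-6\nu t^2-t^4)/\{3(\nu+t^2)^3\}$.

Averaging is essential here. In a fixed system each transformed coordinate of $\hat\theta_J^{(\alpha)}$ is a univariate L-estimate, so it is limited by the Fisher information of $G$. For the $t$ distribution that information is $(\nu+1)/(\nu+3)$, which is smaller than $I=(\nu+d)/(\nu+d+2)$. Hence no fixed system is efficient, whatever the weight.

## 5 Appendix: The Proofs

We take $\theta=0$ and assume (C). By equivariance we may rescale so that $f$ is bounded away from zero on $\{|x|\le3\}$. Positive constants $c,C$ may change from line to line but never depend on $B$ or $n$. We write $X$ for a generic observation and $dO$ for the Haar probability measure on the orthogonal group. Condition (C) gives

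$$\int|f(x+t)-f(x)|\,dx\le C|t|,\qquad\int|f(x+t)-f(x)-t^T\nabla f(x)|\,dx\le C|t|^2.\tag{5.1}$$

Every univariate marginal density of $f$ is bounded above by $\int|\nabla f|$. Near zero it is also bounded below, uniformly in the direction.

For a nonsingular $B$ put $A=B^{-1}/|B^{-1}|$. Replacing $B^{-1}$ by $A$ changes neither the minimizers in (2.1) nor $D=D(B)$ nor $h$. Let $1=a_1\ge\dots\ge a_d$ be the singular values of $A$, with right singular vectors $e=e_1,e_2,\dots,e_d$, and let $\kappa=1/a_d=|B|\,|B^{-1}|$. We distinguish two cases.

- Case I ($l_p$-norm, $1\le p\le2$): put $\lambda=1$ and $\Lambda=\kappa$.
- Case II (any other norm): put $\lambda=\prod_{j\ge2}(a_d/a_j)$ and $\Lambda=\kappa/\lambda=|B|^d/|\det B|$.

In both cases $1\le\kappa\le\Lambda\le|B|^d/|\det B|$. Finally define

$$\zeta(x)=\psi(Ax)-\operatorname{sign}(e^Tx)\,\psi(Ae),\qquad \omega=a_2+\int|\zeta|\,(f+|\nabla f|),\qquad K=1+\Lambda\omega^{1/2}.$$

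The function $\zeta$ is odd, and both $|\zeta|$ and $\omega$ are at most $C$. The number $\omega$ measures how far the problem is from a univariate median problem. It is typically small when the simplex is flat.

**Lemma 5.1** *(a) If $N$ is convex with Lipschitz constant at most $C$, then $E|\nabla N(X-t)-\nabla N(X)|\le C|t|$.*

*(b) For unit vectors $y,y'$, we have $\int|\psi(Oy)-\psi(Oy')|\,dO\le C|y-y'|$.*

**Proof:** Smooth $N$, or the norm, with a radial mollifier of small radius. The gradients converge boundedly at all points of differentiability, so it suffices to prove uniform bounds for the smoothed functions. The Hessian of a smooth convex function is bounded in norm by its Laplacian.

For (a), integration by parts gives $\int\Delta N(x-vt)f(x)\,dx\le C\int|\nabla f|$. Now integrate over $0\le v\le1$.

For (b), the mean of the Laplacian over the unit sphere is the Laplacian of the rotational average. That average is a mollified multiple of $|y|$, so the mean is bounded. Now integrate along a shortest arc from $y$ to $y'$. □

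For $t,s\in\mathbb R^d$ put

$$r_{t,s}(x)=\|y-s\|-\|y\|+s^T\psi(y),\qquad y=A(x-t).$$

Then $0\le r_{t,s}\le C|s|$, and $r_{t,s}$ is Lipschitz in $s$ with constant $C$.

**Lemma 5.2** *For $|t|\le1$ and $|s|\le1$ we have $Er_{t,s}(X)\ge c\lambda|s|^2$. Moreover $D$ is invertible, $|D^{-1}|\le C\Lambda$, and $\{E|h(B,X)|^2\}^{1/2}\le CK$.*

**Proof:** Put $\Gamma_s(y)=\|y+s\|+\|y-s\|-2\|y\|\ge0$. Since $r_{0,s}(x)+r_{0,s}(-x)=\Gamma_s(Ax)$,

$$Er_{t,s}(X)=\int r_{0,s}(x)f(x+t)\,dx\ge c\int_{|x|\le2}\Gamma_s(Ax)\,dx .$$

In Case I, $\|y\|=\int|\xi^Ty|\,\mu(d\xi)$ for a finite measure $\mu$ on the unit sphere. This is clear for $p=1$. For $1<p\le2$ it holds because $\|y\|_p$ is a multiple of $E|\sum y_jY_j|$ for i.i.d. symmetric $p$-stable $Y_j$. Hence

$$\Gamma_s(y)=2\int(|\xi^Ts|-|\xi^Ty|)_+\,\mu(d\xi).$$

As $|A^T\xi|\le1$, the set $\{|x|\le2:|\xi^TAx|\le|\xi^Ts|/2\}$ has volume at least $c|\xi^Ts|$. We obtain the lower bound $c\int|\xi^Ts|^2\mu(d\xi)\ge c|s|^2$.

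In Case II, note that $\Gamma_s(y)\ge\|s\|$ whenever $\|y\|\le\|s\|/2$. This applies to $y=Ax$ on the box $\{|e_j^Tx|\le c\min(1,|s|/a_j),\ 1\le j\le d\}$. If $a_d/2\le|s|\le1$, the box has volume at least $c\lambda|s|$, so

$$\int_{|x|\le1}\Gamma_s(Ax)\,dx\ge c\lambda|s|^2.$$

If $0<|s|<a_d/2$, choose an integer $k$ with $a_d/2\le k|s|\le a_d$. We have $\Gamma_{ks}(y)=\sum_{|j|<k}(k-|j|)\Gamma_s(y+js)$, and $|jA^{-1}s|\le1$ for $|j|<k$. Therefore

$$k^2\int_{|x|\le2}\Gamma_s(Ax)\,dx\ge\int_{|x|\le1}\Gamma_{ks}(Ax)\,dx\ge c\lambda k^2|s|^2 .$$

This proves the first assertion.

By symmetry and (5.1),

$$E\psi\{A(X-t)\}=-Dt+O(|t|^2),\tag{5.2}$$

uniformly in $B$. Integrating along the segment from $0$ to $t$ gives $Er_{0,At}(X)=\frac12(At)^TDt+O(|t|^3)$. Letting $t\to0$ along rays, we get $(At)^TDt\ge c\lambda|At|^2$ for all $t$. Thus $|Dt|\ge c\lambda|At|\ge c|t|/\Lambda$.

Lastly, let $g_e$ be the density of $e^TX$. The definition of $\zeta$ gives $De=2g_e(0)\psi(Ae)+O(\omega)$. Since $g_e(0)\ge c$, it follows that $|D^{-1}\psi(Ae)|\le C(1+\Lambda\omega)\le CK$. Now

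$$h(B,x)=\operatorname{sign}(e^Tx)D^{-1}\psi(Ae)+D^{-1}\zeta(x)$$

and $E|\zeta(X)|^2\le C\omega$, which gives the last assertion. □

Write $P_n$ for the mean over $X_1,\dots,X_n$ and $\epsilon_n=(\log n/n)^{1/2}$. The next Lemma uses the familiar localization of convex M-estimates (cf. Niemiro 1992), with the dependence on $B$ made explicit.

**Lemma 5.3** *There is an $n_0$ such that, for every nonsingular $B$ and $n\ge n_0$, the following holds with probability at least $1-n^{-d-2}$. Every minimizer $\hat\theta$ of $t\mapsto P_n\|A(X-t)\|$ satisfies*

$$|\hat\theta|\le CK\epsilon_n+C\Lambda\epsilon_n^{3/2},\tag{5.3}$$

$$|\hat\theta-P_nh(B,X)|\le C\Lambda^2\epsilon_n^{3/2}\quad\text{if }\Lambda\le n^{1/20}.\tag{5.4}$$

**Proof:** Consider any family of at most $n^C$ non-random functions $g$ with $|g|\le C$. By Bernstein's inequality, outside an event of probability $n^{-d-2}$ they all satisfy

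$$|P_ng-Eg|\le C\epsilon_n(E|g|)^{1/2}+C\epsilon_n^2.\tag{5.5}$$

The functions used below form such a family, and we work on the event where (5.5) holds. Let $\mathcal T$ consist of the points of the unit ball in the lattice generated by $e_1/n,\dots,e_d/n$. Put $W(t)=P_n\psi\{A(X-t)\}$. We first show that

$$|\hat\theta-t|\le C\Lambda\{|W(t)|+\epsilon_n^2\}\quad\text{for all }t\in\mathcal T.\tag{5.6}$$

Apply (5.5) to the non-negative functions $g=r_{t,s}/|s|$, with $t\in\mathcal T$ and $s\ne0$ in an $n^{-2}$-net of the unit ball. For them it gives $P_ng\ge\frac12Eg-C\epsilon_n^2$. By Lemma 5.2 and Lipschitz continuity in $s$, for all $1/n\le|s|\le1$,

$$P_n\{\|A(X-t)-s\|-\|A(X-t)\|\}=P_nr_{t,s}-s^TW(t)\ge|s|\{c\lambda|s|-C\epsilon_n^2-|W(t)|\}.$$

Let $\rho=C_1\lambda^{-1}\{|W(t)|+\epsilon_n^2\}$ with $C_1$ large. If $\rho\le1$, the left side is positive on $|s|=\rho$, and convexity gives $|A(\hat\theta-t)|\le\rho$.

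Suppose instead that $\rho>1$. By (5.5), at least three quarters of the observations lie in a fixed ball. The left side is therefore at least $\frac34(\|s\|-C)-\frac14\|s\|$ for every $s$. Hence $|A(\hat\theta-t)|\le C\le C\rho$. In both cases, multiplying by $|A^{-1}|=\kappa$ proves (5.6).

For (5.3), apply (5.5) to the indicators of the intervals and half-lines for $e^TX$ with endpoints in $n^{-1}\mathbb Z\cap[-1,1]$. It shows that the sample median of $e^TX$ is $O(\epsilon_n)$, and that each such interval of length $1/n$ contains $O(\log n)$ observations. So there is a multiple $t_0\in\mathcal T$ of $e$ with

$$|t_0|\le C\epsilon_n,\qquad |P_n\operatorname{sign}\{e^T(X-t_0)\}|\le C\epsilon_n^2 .$$

Since $\zeta$ is odd, (5.1) gives $|E\zeta(X-t)|\le\omega|t|+C|t|^2$ and $E|\zeta(X-t)|\le\omega+C|t|$. Applying (5.5) to $\zeta(\cdot-t)$, $t\in\mathcal T$, we find that

$$|W(t_0)|\le C\epsilon_n\omega^{1/2}+C\epsilon_n^{3/2}.$$

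Now (5.6) at $t_0$ gives (5.3).

For (5.4), let $t_1$ be a lattice point nearest to $P_nh=D^{-1}W(0)$. As $|W(0)|\le C\epsilon_n$, we have $|t_1|\le C\Lambda\epsilon_n\le1$ and $|W(0)-Dt_1|\le C/n$. The gradient of $N(x)=\|Ax\|$ is $A^T\psi(Ax)$, so Lemma 5.1(a) gives

$$E|\psi\{A(X-t)\}-\psi(AX)|\le C\kappa|t|.$$

Apply (5.5) to these differences and use (5.2). The result is

$$|W(t_1)|\le C\{n^{-1}+|t_1|^2+\epsilon_n(\kappa|t_1|)^{1/2}+\epsilon_n^2\}\le C\Lambda\epsilon_n^{3/2}.$$

Now (5.6) at $t_1$ gives (5.4). □

**Lemma 5.4** *Assume (M$_\tau$) with $\tau>\tau_0$, and let $B=\mathbf X(\alpha)$. Then $E\Lambda^b<\infty$ for every $0<b<1$, and $EK^{1+\eta}<\infty$ for some $\eta>0$.*

**Proof:** Label the vertices $X_0,\dots,X_d$ and put $\delta=\tau-\tau_0$. We first prove that

$$E\{\Lambda^b(1+|B|)^\delta\}<\infty\qquad(0<b<1).\tag{5.7}$$

The function $(1+|x|)^\tau f(x)$ and its gradient are integrable, so its univariate marginals are uniformly bounded. Therefore

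$$\sup_HE\{(1+|X|)^\tau\operatorname{dist}(X,H)^{-b}\}<\infty,\tag{5.8}$$

where $H$ runs over all hyperplanes. The same then holds over all proper affine subspaces.

In Case I, the $j$-th row of $B^{-1}$ has length $1/\operatorname{dist}(X_j,H_j)$, where $H_j$ is the hyperplane through the other vertices. So the integrand in (5.7) is at most

$$C\sum_j\operatorname{dist}(X_j,H_j)^{-b}\prod_i(1+|X_i|)^\tau.$$

In the $j$-th term, integrate first over $X_j$ and use (5.8).

In Case II, $|B|$ is comparable to the diameter of the simplex, and $|\det B|$ is symmetric in the vertices. We may thus restrict attention to the event that the diameter is $|X_1-X_0|$. There

$$\Lambda\le C|X_1-X_0|^{d-1}\prod_{j=2}^d\operatorname{dist}\{X_j,\operatorname{aff}(X_0,\dots,X_{j-1})\}^{-1}.$$

Integrate over $X_d,\dots,X_2$ in turn, using (5.8). What remains is finite because $b(d-1)+\delta\le\tau$. This proves (5.7).

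Next we show that, for Lebesgue measure on matrices,

$$\int_{|B|\le1}(\Lambda\omega^{1/2})^{9/8}\,dB<\infty.\tag{5.9}$$

Write $B=O_1\operatorname{diag}(\sigma_1,\dots,\sigma_d)O_2^T$ with $\sigma_1\le\dots\le\sigma_d\le1$. Then $dB$ is a constant multiple of $\prod_{i<j}(\sigma_j^2-\sigma_i^2)\,d\sigma\,dO_1\,dO_2$. Also $a_2=\sigma_1/\sigma_2$, and $e$ is the first column of $O_1$.

We have $\zeta(x)=\psi(Ax)-\psi\{(e^Tx)Ae\}$. The two arguments of $\psi$ differ by at most $a_2|x|$, and the second has length $|e^Tx|$. Integration over $O_2$ rotates both together, so Lemma 5.1(b) gives

$$\int|\zeta(x)|\,dO_2\le C\min\left(1,\frac{a_2|x|}{|e^Tx|}\right)\le C\left(\frac{a_2|x|}{|e^Tx|}\right)^{1/2}.$$

Integrating over $O_1$ and then over $x$ gives $\iint\omega\,dO_1dO_2\le Ca_2^{1/2}$. Since $\omega$ is bounded, Jensen's inequality yields $\iint\omega^{9/16}dO_1dO_2\le Ca_2^{1/4}$. As $\Lambda\le\prod\sigma_j^{-1}$, the remaining integrand in $\sigma$ is at most

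$$C(\sigma_1/\sigma_2)^{1/4}\prod_{j=1}^d\sigma_j^{2(j-1)-9/8}\le C\sigma_1^{-7/8}.$$

This proves (5.9).

The random matrix $B$ has a bounded density, and $\Lambda$ and $\omega$ are unchanged when $B$ is rescaled. Use (5.9) on $\{|B|\le T\}$ and (5.7) on its complement. For $z,T\ge1$ we get

$$P(\Lambda\omega^{1/2}>z)\le CT^{d^2}z^{-9/8}+C_bT^{-\delta}z^{-b}.$$

With $T=z^{1/(16d^2)}$ and $b$ close to 1, both powers of $z$ are below $-1$. □

The last Lemma is a version of the projection argument for complete and incomplete U-statistics (Hoeffding 1948, Blom 1976). It does not require a square integrable kernel. Put $n'=n-d-1$.

**Lemma 5.5** *Let $k(B,x)$ be measurable and odd in $x$. Put $v(B)=\{E|k(B,X)|^2\}^{1/2}$, and assume that $Ev\{\mathbf X(\alpha)\}<\infty$. Let*

$$\bar k(x)=Ek\{\mathbf X(\alpha),x\},\qquad S_\alpha=n'^{-1/2}\sum_{i\notin\alpha}k\{\mathbf X(\alpha),X_i\}.$$

*Then $\bar k\in L^2(f)$. The average of $S_\alpha$ over $\mathcal A_n$, or over $m_n\to\infty$ random tuples, equals $n^{-1/2}\sum_{i=1}^n\bar k(X_i)+o_P(1)$.*

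**Proof:** Minkowski's inequality shows that $\bar k\in L^2(f)$. The difference in question is linear in $k$ and has mean length at most $2Ev\{\mathbf X(\alpha)\}$. By truncation we may therefore assume that $v$ is bounded. The assertion is clear for kernels not depending on $B$, so we may also assume that $\bar k=0$.

Let $\alpha$ and $\beta$ be disjoint, $i\notin\alpha$ and $j\notin\beta$. If $j\notin\alpha$, integration over the observations in $\alpha$ shows that $E[k\{\mathbf X(\alpha),X_i\}^Tk\{\mathbf X(\beta),X_j\}]=0$. The same holds if $i\notin\beta$. Thus $E(S_\alpha^TS_\beta)=O(1/n)$ for disjoint tuples, while it is $O(1)$ for all tuples. The expected proportion of overlapping pairs is $O(1/n)$ for the first average and $O(1/n+1/m_n)$ for the second. So both averages tend to zero in mean square. □

**Proof of Theorem 3.1:** By Lemmas 5.2 and 5.4, Lemma 5.5 applies to $k=h$. It remains to show that the average of $|\sqrt{n'}\,\hat\theta_n^{(\alpha)}-S_\alpha|$ tends to zero in probability.

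Condition on the observations in $\alpha$ and apply Lemma 5.3 to the other $n'$. There are at most $n^{d+1}$ tuples, and $E\Lambda^{1/2}<\infty$. So, with probability tending to one, (5.3), (5.4) and $\Lambda\le n^{2d+4}$ hold for all $\alpha$ simultaneously. On that event

$$|\sqrt{n'}\,\hat\theta_n^{(\alpha)}-S_\alpha|\le Cn^{-1/8}+\{C(\log n)^{1/2}K+|S_\alpha|\}\mathbf 1(\Lambda>n'^{1/20})+Cn^{-1/5}\min(\Lambda,n^{2d+4}).$$

The expectation of the right side does not depend on $\alpha$, and we check that it tends to zero.

For the second term, $E\{|S_\alpha|\mid\mathbf X(\alpha)\}\le CK$. By Hölder's inequality and Lemma 5.4, $E\{K\mathbf 1(\Lambda>n'^{1/20})\}=O(n^{-c})$. The third term has expectation at most $Cn^{-1/5+(2d+4)(1-b)}E\Lambda^b$, which tends to zero for $b$ close to 1. Markov's inequality completes the proof for both averages. □

In the remaining proofs we use equivariance to take $\Sigma=\mathbf I_d$. Then $O\mathbf X(\alpha)$ has the same law as $\mathbf X(\alpha)$ for every orthogonal $O$.

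**Proof of Theorem 3.2:** A change of variables gives $D(OB)=D(B)O^T$, and hence $h(OB,x)=Oh(B,O^Tx)$. The field $\int h(OB,x)\,dO$ is therefore orthogonally equivariant and homogeneous of degree zero. So it equals $c_Bx/|x|$ for some scalar $c_B$.

By the definition of $D$,

$$-\int h(OB,x)\{\nabla f(x)\}^Tdx=\mathbf I_d.\tag{5.10}$$

Integrate over $O$, take the trace and integrate by parts. This gives $c_B(d-1)E|X|^{-1}=d$. Thus $c_B$ depends neither on $B$ nor on the norm, and (3.2) follows by Fubini's theorem.

For the Euclidean norm, $h(\mathbf I_d,x)$ is itself equivariant and so equals (3.2). The equivalence with the spatial median now follows from (5.4), and asymptotic normality follows from the central limit theorem. □

**Proof of Theorem 3.3:** Let $h_0$ denote the right side of (3.2). Both $h=h(B,\cdot)$ and $h_0$ are homogeneous of degree zero and satisfy (5.10). In polar coordinates this says that $E[\{h(U)-h_0(U)\}U^T]=0$. Since $h_0(U)$ is a multiple of $U$, the matrix $\mathbf V(B)-\mathbf V_0$ is the dispersion matrix of $h(U)-h_0(U)$.

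If it vanishes, then $N(x)=\|Ax\|$ has gradient $Mx/|x|$ for some matrix $M$. The Hessian $M(\mathbf I_d-xx^T/|x|^2)/|x|$ annihilates $x$ and must be symmetric. It follows that every $x\neq0$ is an eigenvector of $M^T$. So $M$ is a scalar matrix and $N$ is a multiple of $|x|$. The converse follows from $h=(A^TD)^{-1}\nabla N$ and $A^TD=-\int\nabla N(\nabla f)^T$. □

**Proof of Theorem 3.4:** Let $q(B)=\operatorname{trace}(B^TB)/(d|\det B|^{2/d})$ and $w(B)=\{L-q(B)\}_+$. The ratio $\hat q(\alpha)/q\{\mathbf X(\alpha)\}$ tends to 1 in probability, uniformly in $\alpha$. So the weights differ from $w\{\mathbf X(\alpha)\}$ by $o_P(1)$ uniformly, and with probability tending to one they all vanish where $q>2L$.

On $\{q\le2L\}$ both $\Lambda$ and $K$ are bounded. By (5.4), $\sqrt{n'}\,\hat\theta_n^{(\alpha)}=S_\alpha+o_P(1)$ uniformly there, where $S_\alpha$ is formed with the kernel $h$. Also, the average of $|S_\alpha|\mathbf 1(q\le2L)$ is $O_P(1)$. We may therefore replace the weights by $w$.

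The average of $w\{\mathbf X(\alpha)\}$ is a bounded U-statistic and tends to $Ew$. This limit is positive because $f$ is positive near the origin. Now apply Lemma 5.5 to $k=wh$. Since $w(OB)=w(B)$, the proof of Theorem 3.2 gives $\bar k=(Ew)h_0$. Lemma 5.4 has not been used, so no moment condition is needed. □

**Proof of Theorem 4.1:** We start from the usual expansion of a univariate L-estimate (cf. Serfling 1980, Chapter 8). Let $G_n$ be the empirical distribution function of a sample of size $n$ from $G$. Put $J_1(v)=\int_0^vJ$, and let $\beta\in(0,1]$ be a Hölder exponent of $J$. Symmetry and integration by parts give

$$\int_0^1JG_n^{-1}-\int\phi\,dG_n=-\int\{J_1(G_n)-J_1(G)-J(G)(G_n-G)\}\,dt .$$

The integrand is $O(|G_n-G|^{1+\beta})$. Since $G(t)\{1-G(t)\}\le C/(1+t^2)$, the remainder has mean absolute value at most $Cn^{-(1+\beta)/2}$.

Let $b_j$ be the columns of $B=\mathbf X(\alpha)$ and $\ell_j^T$ the rows of $B^{-1}$. Given $B$, the variables $\ell_j^TX_i/|\ell_j|$, $i\notin\alpha$, form a sample from $G$, and $|b_j||\ell_j|\le\kappa$. Put

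$$\Phi(\ell,x)=|\ell|\,\phi(\ell^Tx/|\ell|),\qquad k(B,x)=\sum_jb_j\Phi(\ell_j,x),$$

with $\Phi(0,x)=0$. With $S_\alpha$ formed from this kernel,

$$E\{|\sqrt{n'}\,\hat\theta_J^{(\alpha)}-S_\alpha|\mid B\}\le C\kappa n^{-\beta/2}.$$

Use Lemma 5.4 in Case I and truncate $\kappa$ at $n^{2d+4}$, as in the proof of Theorem 3.1. This shows that the average of these errors is $o_P(1)$.

The function $\phi$ is odd and Lipschitz, so $\Phi(\cdot,x)$ has Lipschitz constant at most $C|x|$. Replacing each $\ell_j$ by $(\ell_j^Te)e$ moves it by at most $a_2|B^{-1}|$ and turns $k(B,x)$ into $e\,\phi(e^Tx)$. Hence

$$|k(B,x)|\le C(1+\kappa a_2)|x|\le CK|x|,$$

and Lemma 5.5 applies.

Finally, let $u_j=\ell_j/|\ell_j|$ and let $O$ be Haar distributed. Given $Ou_j$, the conditional mean of $Ob_j$ is $(b_j^Tu_j)Ou_j=Ou_j/|\ell_j|$. Therefore $\int k(OB,x)\,dO=\mathcal R\phi(x)$ for every $B$, and $\bar k=\mathcal R\phi$. □

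**Proof of Theorem 4.2:** Call a vector field radial if it has the form $s(|x|)x/|x|$. The score $S=-\nabla f/f$ is radial, with $E|S|^2=dI$. The operator $\mathcal R$ is bounded from $L^2(G)$ to $L^2(f)$, and its values are radial. If $\phi'$ is bounded and continuous, then $\operatorname{div}\mathcal R\phi(x)=d\,E\phi'(U^Tx)$. So, when $\phi'=J\circ G$, integration by parts gives

$$E\{S(X)^T\mathcal R\phi(X)\}=d\int_0^1J.\tag{5.11}$$

The Cauchy–Schwarz inequality now yields $\sigma^2(J)\ge1/I$ for every weight.

Suppose that $\Psi$ is a continuously differentiable radial field and $\operatorname{div}\Psi(x)=\int\cos(\xi^Tx)\,\mu(d\xi)$, where $\mu$ is a finite, rotation invariant signed measure. Define

$$\phi_0(0)=0,\qquad\phi_0'(t)=d^{-1}\int\cos(|\xi|t)\,\mu(d\xi).\tag{5.12}$$

Then $\mathcal R\phi_0$ and $\Psi$ are radial fields with the same divergence. By the divergence theorem on balls, they are equal.

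(a) By Fourier inversion, (5.12) applies to every smooth, compactly supported radial field. Such fields approximate $S/I$ in $L^2(f)$.

The distribution function $G$ is strictly increasing where $0<G<1$. Hence $\phi_0'\circ G^{-1}$ is bounded, symmetric and continuous on $(0,1)$. It is thus a bounded pointwise limit of symmetric Lipschitz functions. The corresponding functions $\phi$ are dominated by $C|t|$, so they converge to $\phi_0$ in $L^2(G)$.

Consequently there are symmetric Lipschitz functions $J^{(r)}$ with $\mathcal R\phi^{(r)}\to S/I$ in $L^2(f)$. By (5.11), $\int J^{(r)}\to1$. Dividing $J^{(r)}$ by its integral gives weights for which $\sigma^2\to1/I$.

(b) Here $S(x)/I=(\nu+d+2)x/(\nu+|x|^2)$. Its divergence is

$$(\nu+d+2)\int_0^\infty(d-2+2\nu s)e^{-\nu s}e^{-s|x|^2}ds.$$

The function $e^{-s|x|^2}$ is the characteristic function of $\sqrt{2s}$ times a standard normal vector. So (5.12) gives $\mathcal R\phi_0=S/I$, with $\phi_0'$ equal to the right side of (4.1). By (5.11), the function $J=\phi_0'\circ G^{-1}$ has integral one.

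It remains to check Hölder continuity. Differentiating (4.1) shows that $\phi_0'$ is Lipschitz. The density of $\chi_d$ has bounded variation, so $|E\cos(z\chi_d)|\le C/|z|$, and hence $|\phi_0'(t)|\le C/|t|$. Also $G'(t)\ge c(1+|t|)^{-\nu-1}$. Truncating $G^{-1}(v)$ and $G^{-1}(v')$ to $[-T,T]$, we obtain for all $T\ge1$

$$|J(v)-J(v')|\le CT^{-1}+CT^{\nu+1}|v-v'|.$$

So $J$, extended by $J(0)=J(1)=0$, is Hölder continuous with exponent $1/(\nu+2)$. □
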